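# A SHORT PROOF OF PANG'S THEOREM ON A BASIC ITERATIVE METHOD FOR THE BISYMMETRIC LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang studied a matrix splitting method for linear complementarity problems whose matrix is bisymmetric with a zero diagonal block. For a class of splittings satisfying a positive definiteness condition, with solvable subproblems and a primal feasible start, he showed that all accumulation points of the iterates are solutions. Under additional copositive-plus and strict feasibility assumptions, he showed that the iterates are bounded. We give a short, self-contained proof of this theorem with its hypotheses and conclusions unchanged. One elementary inequality, evaluated at two points, gives both the descent of the objective function and a bound on the multipliers.

**Key Words.** Linear complementarity problem, matrix splittings, copositive-plus matrices, bounded iterates, Slater condition.

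## 1. INTRODUCTION

Many iterative methods for the linear complementarity problem split its matrix into two parts and solve a sequence of easier problems governed by one of them. Pang [8, 9] formulated a basic algorithm of this kind, in which each iterate is also bounded below by a diagonal multiple of its predecessor. The main theorem of his symmetry approach [9, Theorem 1] gives conditions under which the iterates are bounded and their accumulation points are solutions. It covers both the scheme of Mangasarian [5], with fixed parameters, and the block relaxation method of Céa and Glowinski [1] for strictly convex quadratic programs with separable constraints.

Pang's proof has four parts. A block expansion shows that a quadratic function decreases along the iterates. A passage to the limit identifies the accumulation points. A lemma from [5] on unbounded sequences is then used to bound the primal variables. Lastly, the multipliers are bounded by contradiction: they are normalized, further subsequences are extracted, and three limiting relations are combined to contradict strict feasibility.

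Textbook accounts of these methods are given by Murty [6, Chapter 9] and, for symmetric matrices without the moving lower bound, by Cottle, Pang and Stone [2, Section 5.3]. By longer arguments, Luo and Tseng proved convergence of the whole sequence for regular splittings of solvable symmetric positive semi-definite problems [3], and they extended the analysis to symmetric affine variational inequalities [4]. We know of no proof of Pang's full theorem, with both the multipliers and the moving lower bound, that departs from his route.

Our purpose is to give a simpler proof. We derive one inequality, valid at every point above the current lower bound. At the preceding iterate it gives descent. At a point a fixed fraction of the way from that iterate to a Slater point, it bounds the multipliers. The last part of Pang's proof is thereby reduced to a substitution, and the first to a one-line identity. No outside lemma is used.

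The ingredients are classical. Obtaining descent from the variational form of a subproblem is standard; see [2, 4]. Bounding multipliers by evaluation at a Slater point goes back at least to Uzawa [10]; see also [7]. Our passage to the limit is that of [5, 9], and our bound on the primal variables is a direct form of Mangasarian's argument [5]. The contribution is to make one inequality do both jobs in the presence of the moving lower bound.

Section 2 recalls the algorithm. Section 3 states and proves the theorem. Section 4 compares the two proofs and records two by-products. The contraction and monotone approaches of [9] rest on different hypotheses and are not treated here.

## 2. THE BASIC ALGORITHM

For vectors $s$ and $t$, the notation $0\le s\perp t\ge 0$ means that $s\ge0$, $t\ge0$ and $s^Tt=0$. Norms are Euclidean unless marked otherwise. For $q\in R^n$ and a real $n$ by $n$ matrix $M$, a solution of the linear complementarity problem $(q,M)$ is a vector $x$ with
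$$0\le x\perp q+Mx\ge0 .$$
A pair of matrices $(B,C)$ with $M=B+C$ is called a splitting of $M$.

**Basic Algorithm** (Pang [8, 9]). Fix a splitting $(B,C)$, a diagonal matrix $E$ with $0\le E_{ii}<1$ for all $i$, and a starting vector $x^0$. For $k=1,2,\dots$, choose any $x^k$ satisfying
$$0\le x^k-Ex^{k-1}\ \perp\ q+Cx^{k-1}+Bx^k\ge0 . \tag{1}$$

The subproblem (1) may have several solutions. Everything below holds for every choice among them.

## 3. CONVERGENCE BY THE SYMMETRY APPROACH

A symmetric matrix $A$ is copositive-plus if $z^TAz\ge0$ for all $z\ge0$, and $Az=0$ for all $z\ge0$ with $z^TAz=0$. The following is Theorem 1 of [9].

**Theorem 1.** Let $E$ be diagonal with $0\le E_{ii}<1$ for all $i$, and let $(B,C)$ be a splitting of $M$ with these properties:

(3.1) $B=U+V+C^T$.

(3.2) For some nonempty index set $\alpha$ with complement $\beta$, after one simultaneous permutation of rows and columns,
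$$V=\begin{pmatrix}V_{\alpha\alpha}&0\\0&0\end{pmatrix},\quad
C=\begin{pmatrix}C_{\alpha\alpha}&0\\0&0\end{pmatrix},\quad
E=\begin{pmatrix}E_{\alpha\alpha}&0\\0&0\end{pmatrix},\quad
U=\begin{pmatrix}0&U_{\alpha\beta}\\-U_{\alpha\beta}^T&0\end{pmatrix},$$
with $V_{\alpha\alpha}$ symmetric positive definite.

(3.3) Every subproblem (1) has a solution.

Let the basic algorithm generate $\{x^k\}$ from a vector $x^0\ge0$ with $q_\beta-U_{\alpha\beta}^Tx^0_\alpha\ge0$. Then each accumulation point of $\{x^k\}$ is a solution of $(q,M)$. Assume further:

(3.4) The matrix $A=(V+C+C^T)_{\alpha\alpha}$ is copositive-plus, and there are vectors $y^1$ and $y^2$ with
$$q_\alpha+Ay^1>0,\qquad y^2\ge0,\qquad q_\beta-U_{\alpha\beta}^Ty^2>0 .$$

Then $\{x^k\}$ is bounded, so it has an accumulation point, and that point solves $(q,M)$.

Before giving the proof, we fix notation and comment on the assumptions. Permuting coordinates affects neither the problem nor the algorithm, so we take the permutation in (3.2) to be the identity. Put
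$$a=q_\alpha,\qquad b=q_\beta,\qquad F=U_{\alpha\beta}^T,\qquad v^k=x^k_\alpha,\qquad \lambda^k=x^k_\beta .$$
From here on, $V$, $C$ and $E$ denote their $\alpha\alpha$ blocks. Thus $A=V+C+C^T$ is symmetric and
$$M=\begin{pmatrix}A&F^T\\-F&0\end{pmatrix}.$$
The problem $(q,M)$ is the Karush-Kuhn-Tucker system for minimizing
$$f(v)=a^Tv+\tfrac12v^TAv\qquad\text{over}\qquad S=\{v\ge0: Fv\le b\},$$
with primal variables $v$ and multipliers $\lambda$. The function $f$ need not be convex, and $y^1$ is unrestricted in sign. The set $\beta$ may be empty, as in Mangasarian's scheme. In that case all terms involving $b$, $F$ or $\lambda$ are absent.

**Proof of Theorem 1.** For $k\ge1$, let $d^k=v^k-v^{k-1}$ and $g^k=a+Av^k-Cd^k$. Then (1) reads
$$0\le v^k-Ev^{k-1}\perp g^k+F^T\lambda^k\ge0,\qquad 0\le\lambda^k\perp b-Fv^k\ge0 . \tag{2}$$
Since $v^0\in S$, induction gives $v^k\in S$ for all $k$. If $y\ge Ev^{k-1}$, the first half of (2) gives $(g^k+F^T\lambda^k)^T(y-v^k)\ge0$. The second half gives $(\lambda^k)^TFv^k=(\lambda^k)^Tb$. Therefore
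$$(\lambda^k)^T(b-Fy)\ \le\ (g^k)^T(y-v^k)\qquad\text{for all } y\ge Ev^{k-1}. \tag{3}$$

*Descent.* Take $y=v^{k-1}$ in (3). The left side is nonnegative, so $(g^k)^Td^k\le0$. Expanding $f$ about $v^k$, where its gradient is $g^k+Cd^k$, we get
$$f(v^{k-1})-f(v^k)=-(g^k+Cd^k)^Td^k+\tfrac12(d^k)^TAd^k\ \ge\ \tfrac12(d^k)^TVd^k . \tag{4}$$

*Accumulation points.* Let a subsequence of $\{x^k\}$ converge to $(v,\lambda)$. By (4), $\{f(v^k)\}$ is nonincreasing, so it converges to $f(v)$. As $V$ is positive definite, (4) then gives $d^k\to0$. Along the subsequence, (2) therefore tends to
$$0\le (I-E)v\perp a+Av+F^T\lambda\ge0,\qquad 0\le\lambda\perp b-Fv\ge0 .$$
The matrix $I-E$ is diagonal with positive diagonal entries, so it can be dropped. Hence $(v,\lambda)$ solves $(q,M)$.

*Boundedness of $\{v^k\}$.* Now assume (3.4), and let $z\ge0$ be a unit vector. Either $z^TAz>0$, or else $Az=0$ and $a^Tz=(a+Ay^1)^Tz>0$. By compactness, there is a $\delta>0$ with $\max(a^Tz,\,z^TAz)\ge\delta$ for all such $z$. Since also $z^TAz\ge0$, scaling gives
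$$f(v)\ \ge\ \min\bigl(\delta\|v\|,\ \tfrac12\delta\|v\|^2-\|a\|\,\|v\|\bigr)\qquad\text{for all } v\ge0 .$$
Because $f(v^k)\le f(v^0)$, the sequence $\{v^k\}$ is bounded, and hence so is $\{g^k\}$.

*Boundedness of $\{\lambda^k\}$.* Let $\theta=\max_iE_{ii}<1$ and $y=\theta v^{k-1}+(1-\theta)y^2$. Then $y\ge Ev^{k-1}$ and $b-Fy\ge(1-\theta)(b-Fy^2)$, so (3) gives
$$(1-\theta)\,(\lambda^k)^T(b-Fy^2)\ \le\ (g^k)^T\bigl(\theta v^{k-1}+(1-\theta)y^2-v^k\bigr). \tag{5}$$
The right side is bounded, while $\lambda^k\ge0$ and $b-Fy^2>0$. Thus $\{\lambda^k\}$ is bounded, and the theorem is proved. ∎

## 4. SOME CONCLUDING REMARKS

In [9], the complementarity conditions are worked through once to obtain descent and again, in normalized limiting form, to bound the multipliers. Inequality (3) replaces both calculations. The Slater point $y^2$ cannot in general be inserted into (3), since it may violate the lower bound $Ev^{k-1}$. However, the whole set $\theta v^{k-1}+(1-\theta)S$ respects that bound, and $\theta$ does not depend on $k$. As a result, the proof of boundedness needs no subsequences and no argument by contradiction. The same observation has two further consequences.

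First, the bound on the multipliers is explicit. Assume all the hypotheses of Theorem 1, including (3.4), with $\beta$ nonempty. Let $\varepsilon$ be the least component of $b-Fy^2$, and let $r$ bound $\|y^2\|$ and all $\|v^k\|$. Then (5) and the Cauchy-Schwarz inequality give
$$\|\lambda^k\|_1\ \le\ \frac{2r\bigl(\|a\|+(\|A\|+2\|C\|)\,r\bigr)}{(1-\theta)\,\varepsilon}\qquad\text{for all } k\ge1 .$$

Second, the primal iterates can be analyzed even when the multipliers are unbounded. Assume the hypotheses of Theorem 1 except (3.4), and let $v$ be an accumulation point of $\{v^k\}$ alone. Then $v\in S$, and (4) gives $d^k\to0$ as before. For any $s\in S$, put $y=\theta v^{k-1}+(1-\theta)s$ in (3). The left side is nonnegative, so passing to the limit and dividing by $1-\theta$ gives
$$(a+Av)^T(s-v)\ge0\qquad\text{for all } s\in S .$$
Thus $v$ is a stationary point of $f$ on $S$. If in addition $A$ is positive definite, then $\{v^k\}$ is bounded by (4), and the only stationary point is the minimizer of $f$ on $S$. The whole sequence $\{v^k\}$ then converges to that minimizer. This recovers the fact, remarked on in [9], that the primal iterates of the Céa-Glowinski method converge without a Slater condition.
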